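# Faster Sum-of-Max Partition for Many Agent Types and for Trees with Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ jobs is to be cut into consecutive batches. Each batch goes to one of $k$ agent types whose capacity is at least the weight of the batch, and it costs the rate of that type times the largest parameter in the batch. Jin, Zhang and Zhang minimize the total cost in $O(nk)$ time. This is optimal for constant $k$, but quadratic in the input size when $k=\Theta(n)$.

We give an exact Las Vegas algorithm for nonnegative real inputs on the real RAM. Its expected time is $O(n(k+L)/L^{\delta})$, where $L\le n$ bounds the number of jobs in a feasible batch and $\delta>0$ is a very small absolute constant. This gives $O(n^{2-\delta})$ for all $k\le n$, and $O(nk^{1-\delta})$ when $L\le k\le n$. We also partition a tree with integer weights and a single capacity $w_0$ in $O(nw_0\min(n,w_0)\log n)$ deterministic time, improving on $O(w_0^2n^2)$. For each fixed $w_0\ge3$, this is optimal in the algebraic computation tree model.

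**Keywords:** Sequence partition, tree partition, dynamic programming, thin matrix product, min-plus convolution.

## 1. Introduction

Jobs that are processed together often share a limited resource and are charged according to the most demanding one among them. Jin, Zhang and Zhang [1] modeled this by sum-of-max partition under a knapsack constraint. We study two of their problems.

**Partition and assign.** We are given jobs $1,\dots,n$ with weights $w_i$ and parameters $s_i$, and agent types $1,\dots,k$ with capacities $C_a$ and rates $c_a$. All these numbers are nonnegative reals. A batch of consecutive jobs may be assigned to type $a$ if its weight is at most $C_a$. It then costs $c_a$ times its largest parameter. Types may be reused. Find a partition and an assignment of minimum total cost.

**Tree partition.** We are given an integer $w_0\ge1$ and a tree on $n\ge2$ vertices, with integer weights $0\le w_v\le w_0$ and real parameters $s_v\ge0$. Split the tree into connected components of weight at most $w_0$, minimizing the sum of their largest parameters.

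The main result of [1] solves the first problem in $O(n)$ time for one type, and in $O(nk)$ time in general [1, Theorem 1]. The case $k=1$ cannot be improved, but the general input has only $O(n+k)$ numbers. Let $L\le n$ be any positive integer such that no batch of more than $L$ jobs fits an agent. Plain dynamic programming takes about $nL+k$ steps, up to logarithms. Both bounds are quadratic when $k$ and $L$ are of order $n$. To our knowledge, no truly subquadratic algorithm was known.

**Theorem 1.** *There is an absolute constant $\delta>0$ such that a Las Vegas algorithm solves the partition and assign problem in $O(n(k+L)/L^{\delta})$ expected time.*

Taking $L=n$ gives $O(n^{2-\delta})$ for every $k\le n$. If $L\le k\le n$, we may raise $L$ to $k$ and obtain $O(nk^{1-\delta})$. For $k\le L^{1-\delta}$, the theorem does not improve on [1]. The constant $\delta$ is tiny and we do not compute it, so the gain is theoretical.

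Our algorithm rests on the recent thin matrix product theorem of Alman and Vassilevska Williams [2]. Two features separate our problem from the 3SUM and min-plus problems treated there. First, the objective multiplies two input numbers. Second, an agent imposes two conditions, one on weight and one on cost. We arrange the transitions of the dynamic program in small tiles and express both conditions by comparisons with pivots inside a tile. One matrix product for every pair of pivots would be too expensive. The key step is to draw two samples of very different sizes, so that the second pivot has few choices once the first is fixed (subsection 2.4).

For trees, [1] gives $O(w_0^2n^2)$ time for integer weights and $O(w_0n^2)$ time for unit weights. We improve both.

**Theorem 2.** *Tree partition with integer weights can be solved deterministically in $O(nw_0\min(n,w_0)\log n)$ time. It can also be solved by a Las Vegas algorithm in $O(nw_0^{2-\delta}\log n)$ expected time.*

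The deterministic algorithm is elementary and saves a factor of $\max(n,w_0)/\log n$. For unit weights we may assume $w_0\le n$, and then the second bound saves a factor of at least $n^{\delta}/\log n$ over $w_0n^2$. For fixed $w_0\ge3$, the dependence on $n$ is tight.

**Theorem 3.** *For every fixed $w_0\ge3$, computing the optimal cost of a tree partition requires $\Omega(n\log n)$ steps in the algebraic computation tree model. For $w_0=3$, this holds even with unit weights.*

Our algorithms run on the real RAM, with unit-cost arithmetic and comparisons and the usual operations on integers of logarithmic length.

### 1.1. Motivations & applications

The applications in [1] include loading vehicles and scheduling jobs in batches. Many agent types arise as soon as the price per unit of distance or time depends on the load, since each line of the price table is a type. For example, take unit weights and a separate rate for every capacity $1,\dots,k$, with $k\le n$. Then $L=k$, and Theorem 1 replaces $O(nk)$ by $O(nk^{1-\delta})$, however small $k$ is compared with $n$.

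### 1.2. Related work

The case $k=1$ is also known as the bookshelf problem, for which an $O(n\log n)$ solution appears in [3]. Luo, Zhu and Jin [4] extended it to partitions of a rooted tree into chains, in $O(n\log n)$ time. With arbitrary connected components the problem is NP-hard [1].

When all $w_i$ and $s_i$ equal 1, partition and assign contains weighted coin change: adding a large multiple of $C_a$ to each $c_a$ forces exact change whenever it is possible. Coin change is subquadratically equivalent to min-plus convolution [5, 6]. Thus even this special case was conjectured to need essentially quadratic time before [2]. The algorithms of [2] for real inputs use a reduction of Chan, Vassilevska Williams and Xu [7]. Deterministic algorithms were later given in [8].

We borrow several ideas:

- Tiling a sorted sum matrix follows Grønlund and Pettie [9].
- Counting comparisons with a pivot by matrix products follows [7].
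- Barba et al. [10] used geometric range searching for nonlinear variants of 3SUM.
- Solving a sample and then looking for the few violators follows Clarkson [11].
- Merging segment trees with lazy tags is folklore from programming contests.
- Our tree algorithm for large $w_0$ adapts the tree knapsack methods of Johnson and Niemi [12] and of Kumabe, Maehara and Sin'ya [13].

## 2. A subquadratic algorithm for the partition and assign problem

Assume that every single job fits some agent, as otherwise there is no solution. Let $W_{j,i}$ and $S_{j,i}$ be the total weight and the largest parameter of jobs $j,\dots,i$. Both are 0 for an empty range. Put
$$c(x)=\min\{c_a : C_a\ge x\},$$
with $\min\varnothing=\infty$ and $\infty\cdot0=\infty$. The optimal cost $F[i]$ of the first $i$ jobs satisfies $F[0]=0$ and
$$F[i]=\min_{0\le j<i}\{F[j]+c(W_{j+1,i})\,S_{j+1,i}\}.\tag{1}$$
Deleting the last job never raises the cost, so $F$ is nondecreasing.

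### 2.1. Reduce the recurrence to a crossing problem

The next problem describes the transitions of (1) that pass over a fixed position.

**Crossing problem.** We are given at most $m$ agents and five real sequences of length $m$:

- $p$ and $q$ are nondecreasing;
- $\sigma$ and $\tau$ are nonnegative and nondecreasing;
- $f$ is nonnegative and nonincreasing.

For a *cell* $e=(i,j)$, in row $i$ and column $j$, define
$$x(e)=p_i+q_j,\qquad h(e)=\max(\sigma_i,\tau_j),\qquad \mathrm{val}(e)=f_j+c(x(e))\,h(e).$$
For every $i$, compute $G_i=\min_j\mathrm{val}(i,j)$ and a column attaining it.

**Theorem 4.** *For an absolute constant $0<\eta\le1/2$, a Las Vegas algorithm solves the crossing problem in $O(m^{2-\eta})$ expected time.*

*Proof of Theorem 1, assuming Theorem 4.* With $k$ agents, we split them into $\lceil k/m\rceil$ groups and take minima. A crossing instance then costs $O((k+m)m^{1-\eta})$.

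Let $\ell$ and $\ell_0$ be the least powers of two that are at least $L$ and $\sqrt L$, respectively. Cut the positions $0,\dots,n$ into top segments of length $\ell$. Halve these repeatedly, down to bottom segments of length $\ell_0$, ignoring positions beyond $n$. A feasible transition from $j$ to $i$ has $i-j\le L$. So it stays inside a bottom segment, or joins the two halves of a segment, or joins adjacent top segments.

Process the segments from left to right. For a pair of segments of either of the last two kinds, first finish the left one. Suppose it has length $m$ and ends at position $b$. Solve the crossing instance
$$p_i=W_{b+1,b+i},\quad \sigma_i=S_{b+1,b+i},\quad q_j=W_{b+2-j,b},\quad \tau_j=S_{b+2-j,b},\quad f_j=F[b+1-j],$$
repeating the last row if the right segment is short. Lower the tentative value of $F[b+i]$ to $G_i$ where this is smaller, and then process the right segment. Transitions inside bottom segments are evaluated directly. This evaluates (1), and the stored minimizers give the partition and the assignment.

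For each power of two $m\in[\ell_0,\ell]$ there are $O(n/m)$ crossing instances. Their total cost is
$$\sum_m O\big(n(k+m)m^{-\eta}\big)=O\big(n(k+L)L^{-\eta/2}\big).$$
After sorting the agents by capacity in groups of $L$ and storing suffix minima of the rates, we can evaluate $c(x)$ in $O(\lceil k/L\rceil\log 2L)$ time. The sorting and the $O(n\ell_0)$ direct transitions therefore cost $O(n(k+L)L^{-1/2}\log2L)$. Take $\delta=\eta/2$. ∎

The rest of this section proves Theorem 4. We may assume that $m$ exceeds any fixed constant. The notation $\tilde O$ hides powers of $\log m$. After sorting the agents, we can evaluate one cell in $O(\log m)$ time. Note that $\mathrm{val}(i,j)$ is nondecreasing in $i$.

### 2.2. Tight cells, scores and tiles

**Definition 1.** A cell $(i,j)$ with $i,j<m$ is *tight* for agent $a$ if
$$x(i,j)\le C_a<x(i+1,j+1).$$
A cell $(i,j)$ is *special* if $i=m$, or $j=m$, or $i$ is the largest index with $\sigma_i\le\tau_j$, or $j$ is the largest index with $\tau_j\le\sigma_i$.

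There are at most $4m$ special cells, and binary search finds them. The following lemma is a two-sided analogue of [1, Lemma 1].

**Lemma 1.** *Suppose $x(i,j)\le C_a$. Then there is a cell $e'=(i',j')$ with $i'\ge i$, $j'\ge j$, $x(e')\le C_a$ and $h(e')=h(i,j)$, which is special or tight for $a$.*

*Proof.* Suppose $\sigma_i\le\tau_j$. Increase $i$ as long as $i<m$, $\sigma_{i+1}\le\tau_j$ and $x(i+1,j)\le C_a$. This keeps $h$ unchanged. If the final cell is not special, then $C_a<x(i+1,j)\le x(i+1,j+1)$, so it is tight. If $\sigma_i>\tau_j$, increase $j$ in the same way. ∎

We use one sampling fact several times.

**Lemma 2.** *Among $r$ objects, fix an ordered list of some of them. Draw $t$ of the $r$ objects independently and uniformly. The expected number of listed objects that precede every drawn object of the list is at most $r/t$.*

*Proof.* This number is at least $i$ with probability at most $(1-i/r)^t$. The sum over $i\ge1$ is at most $\int_0^r(1-z/r)^t\,dz\le r/t$. ∎

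**Scores.** Draw $\lceil\sqrt m\rceil$ random columns. Let $Z=1+f_1+h(m,m)\max_a c_a$, which exceeds every finite cell value. Let $U_i$ be the minimum of $Z$ and the values of the drawn columns in row $i$. Then $U_i$ is finite and nondecreasing in $i$.

Call a cell $(i,j)$ *improving* if $\mathrm{val}(i,j)<U_i$. Applying Lemma 2 to each row sorted by value shows that the expected number of improving cells is at most $m^{3/2}$.

The *score* of $e=(i,j)$ is $y(e)=(U_i-f_j)/h(e)$. When $h(e)=0$, it is $+\infty$ if $U_i>f_j$ and $-\infty$ otherwise. In all cases,
$$f_j+c_ah(e)<U_i\iff y(e)>c_a.\tag{2}$$
In particular, a cell with $x(e)\le C_a$ and $y(e)>c_a$ is improving.

**Tiles.** Let $g=\lfloor m^{1/10000}\rfloor$. By repeating the last row and column, assume $m=gN$ for an integer $N$. Cut the cells into $N^2$ *tiles* of size $g\times g$, indexed by $(\alpha,\beta)$ with $0\le\alpha,\beta<N$.

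Put $x_{\alpha,\beta}=x(\alpha g+1,\beta g+1)$, and let it be $\infty$ if $\alpha=N$ or $\beta=N$. An *incidence* is a tile $(\alpha,\beta)$ together with an agent $a$ such that
$$x_{\alpha,\beta}\le C_a<x_{\alpha+1,\beta+1}.$$
By the monotonicity of $x$, a tile containing a cell tight for $a$ is incident to $a$. An agent is incident to at most one tile on each diagonal $\alpha-\beta=\text{const}$. Hence there are at most $2mN=2m^2/g$ incidences, and binary search lists them in $\tilde O(m^2/g)$ time.

A *slot* $u\in\{1,\dots,g\}^2$ names one cell in each tile. When the tile is understood, we write $x(u)$ and $y(u)$. Order the slots of a tile by $x$, breaking ties lexicographically, and denote this strict order by $\prec$.

A *lane* consists of all slots with a given difference of coordinates. There are $2g-1$ lanes. The successor of $u$ on its lane is $u^+=u+(1,1)$, if this is a slot. In every tile, $u\prec u^+$.

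**Definition 2.** For an incidence with agent $a$, let $\Pi=\{u:x(u)\le C_a\}$. This is a nonempty prefix of $\prec$. The *frontier* of the incidence consists of the last slot of $\Pi$ on each lane that meets $\Pi$.

All cells of the tile that are tight for $a$ lie on the frontier. Reading all frontiers could take about $m^2$ steps, so we need a faster way to search them.

### 2.3. Count inside the tiles using thin matrix products

We need two known results.

**Fact 1** (Alman and Vassilevska Williams [2, Theorem 3], with $\varepsilon=0.1$). *For every $\kappa_0>0$ there is $\gamma_0>0$ with the following property. Let $D\le N^{0.1}$, and let $X\in\mathbb Z^{N\times D}$ and $Y\in\mathbb Z^{D\times N}$ have entries of absolute value $N^{O(1)}$. After $O(N^2/D^{\gamma_0})$ preprocessing time, any entry of $XY$ can be computed in $O(D^{\kappa_0})$ time.*

**Fact 2** (Chazelle [14]). *Fix $d$. Given a set $H$ of hyperplanes in $\mathbb R^d$ and $1\le\rho\le|H|$, one can compute in $O(|H|\rho^{d-1})$ time a cover of $\mathbb R^d$ by $O(\rho^d)$ closed, full-dimensional, possibly unbounded simplices, such that the interior of each meets at most $|H|/\rho$ hyperplanes of $H$.*

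**Definition 3.** An *atom* is a statement "$u\prec v$" or "$y(u)>y(v)$" about two fixed slots. A *term* is a conjunction of at most five atoms or negated atoms. A *formula* is a list of at most $g^3$ terms. Its *value* in a tile is the number of its terms that hold there.

**Lemma 3.** *In $O(N^2)$ time we can mark $O(N^2/g)$ tiles as exceptional, so that the following holds. For each constant $\kappa\in(0,1]$ there is $\gamma(\kappa)\in(0,\kappa]$, depending only on $\kappa$, such that any formula can be preprocessed in $O(N^2/g^{\gamma(\kappa)})$ time. Afterwards, its value in any nonexceptional tile is available in $O(g^\kappa)$ time.*

*Proof.* Fix an ordered pair of slots. Let $(i,j)$ and $(i',j')$ be their cells in tile $(\alpha,\beta)$. The two atoms on this pair are determined by the signs of:

- $p_i+q_j-p_{i'}-q_{j'}$;
- $\sigma_i$, $\tau_j$, $\sigma_i-\tau_j$ and $U_i-f_j$, and the same four quantities for $(i',j')$;
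- $(U_i-f_j)h'-(U_{i'}-f_{j'})h$, for $h\in\{\sigma_i,\tau_j\}$ and $h'\in\{\sigma_{i'},\tau_{j'}\}$.

Let $z_\beta$ list the 27 monomials of degree one or two in $q_j,\tau_j,f_j,q_{j'},\tau_{j'},f_{j'}$. Each quantity above is an affine function of $z_\beta$ whose coefficients depend only on $\alpha$. Over all $\alpha$, this gives $O(N)$ functions.

Append two zero coordinates to every $z_\beta$, and give the $r$-th function the coefficients $1$ and $r$ on them. No value changes, and the functions now define distinct hyperplanes in $\mathbb R^{29}$. Apply Fact 2 with $\rho=g^5$.

The *label* of $\beta$ consists of a simplex containing $z_\beta$ and the face of that simplex whose relative interior contains $z_\beta$. There are $O(g^{145})$ labels. For each label that occurs, choose a representative index having that label.

Mark $(\alpha,\beta)$ as exceptional if, for some pair of slots, a hyperplane of $\alpha$ meets the interior of the simplex of $\beta$. This marks $g^4\cdot N\cdot O(N/g^5)=O(N^2/g)$ tiles. Brute force finds all labels, and the hyperplanes meeting the interior of each simplex, in $O(Ng^{149})$ time. So the marking takes $O(N^2)$ time.

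An affine function with no zero in the interior of a simplex is nonnegative on the whole simplex or nonpositive on it. If it vanishes at a relative interior point of a face, it therefore vanishes on that face. So its sign is constant on the relative interior of each face. Consequently, in a nonexceptional tile $(\alpha,\beta)$, an atom keeps its truth value when $\beta$ is replaced by the representative of its label for that pair of slots.

Now consider a formula. Create one coordinate for each term and each choice of one occurring label per atom of that term. There are $O(g^{3+5\cdot145})=O(g^{728})$ coordinates. Define two 0/1 matrices:

- In row $\alpha$ of $X$, put 1 if the term holds when its atoms are evaluated at $\alpha$ and the representatives of the chosen labels.
- In column $\beta$ of $Y$, put 1 if the chosen labels are those of $\beta$.

Then $(XY)[\alpha,\beta]$ is the value of the formula in every nonexceptional tile.

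Pad with zeros to $D=g^{729}\le N^{0.1}$. Building the matrices takes $O(ND)=O(N^2/g)$ time. Apply Fact 1 with $\kappa_0=\kappa/729$, and set $\gamma(\kappa)=\min(\kappa,729\gamma_0)$. ∎

### 2.4. Search the frontiers using two samples of lanes

Since $m^2=g^2N^2$, Lemma 3 lets us use only slightly more than $g^2$ formulas. Naming two arbitrary pivot slots would already take $g^4$. We therefore choose the first pivot from a few sampled lanes, and name the second pivot by its lane alone.

Fix the constants
$$\lambda=\tfrac13\gamma(1/4)\le\tfrac1{12},\qquad \mu=\tfrac12\gamma(\lambda/2)\le\tfrac\lambda4.$$

**Lemma 4.** *In $\tilde O(m^2/g^{\mu})$ expected time we can find, for every incidence of a nonexceptional tile, a slot of $\Pi$ whose score is at least the score of every slot on the frontier.*

*Proof.* For each incidence we collect candidates from $\Pi$ in two steps, and return one of largest score. There are $O(m^2/g)$ incidences. So it suffices to spend $O(m^2/g^\mu)$ time on preprocessing and $\tilde O(g^{1-\mu})$ expected time per incidence.

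**Step 1: approximate the capacity.** Draw $\lceil g^\lambda\rceil$ random lanes, common to all tiles. Call their $O(g^{1+\lambda})$ slots *markers*. For an incidence, define two prefixes of $\prec$:

- $\Pi^-$ ends at the last marker in $\Pi$. It is empty if there is no such marker.
- $\Pi^+$ ends just before the first marker outside $\Pi$. It is the whole tile if there is no such marker.

Thus $\Pi^-\subseteq\Pi\subseteq\Pi^+$. Binary search on the drawn lanes finds both markers in $\tilde O(g^\lambda)$ time.

Call a lane *uncertain* if it meets $\Pi^+\setminus\Pi^-$. Walk backwards through $\Pi$, listing each lane when it first appears. This list does not depend on the sample, and a lane meeting $\Pi\setminus\Pi^-$ precedes all drawn lanes in it. The same holds for $\Pi^+\setminus\Pi$ and a forward walk through the complement of $\Pi$. By Lemma 2, the expected number of uncertain lanes is $O(g^{1-\lambda})$.

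To locate them, divide the lanes into $O(g^{1-\lambda+\mu})$ fixed bundles of at most $\lceil g^{\lambda-\mu}\rceil$ lanes. For each marker $v$ and each bundle, prepare two formulas. One counts the slots $u$ of the bundle with $u\prec v$. The other counts those for which $v\prec u$ fails. There are $O(g^{2+\mu})$ formulas. Lemma 3 with $\kappa=\lambda/2$ preprocesses them in time
$$O\big(g^{2+\mu}N^2/g^{2\mu}\big)=O(m^2/g^\mu).$$

For an incidence, at most two queries per bundle give its numbers of slots in $\Pi^-$ and in $\Pi^+$. These differ exactly when the bundle contains an uncertain lane. The queries cost $O(g^{1-\lambda+\mu+\lambda/2})=O(g^{1-\mu})$, because $\mu\le\lambda/4$.

In each bundle where the numbers differ, find the frontier slot of every lane meeting $\Pi$ by binary search, and make it a candidate. The expected cost is $\tilde O(g^{1-\lambda}g^{\lambda-\mu})=\tilde O(g^{1-\mu})$.

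**Step 2: maximize the score at the approximate capacity.** Independently draw $\lceil\sqrt g\rceil$ random lanes, again common to all tiles. Skip the incidences with $\Pi^-=\varnothing$. For any other incidence, let $v$ be the marker at which $\Pi^-$ ends. For each lane $\Lambda$ meeting $\Pi^-$, let $z(\Lambda)$ be its last slot in $\Pi^-$.

Among the newly drawn lanes meeting $\Pi^-$, let $\Lambda^*$ maximize $y(z(\Lambda^*))$, and make $z(\Lambda^*)$ a candidate. This takes $\tilde O(\sqrt g)$ time. Call a lane $\Lambda$ meeting $\Pi^-$ *promising* if $y(z(\Lambda))>y(z(\Lambda^*))$, or if $\Lambda^*$ does not exist. List the lanes meeting $\Pi^-$ by decreasing $y(z(\Lambda))$. Lemma 2 shows that $O(\sqrt g)$ lanes are promising in expectation.

Divide the lanes anew into $O(g^{1/2+\lambda})$ fixed bundles of at most $\lceil g^{1/2-\lambda}\rceil$ lanes. A slot $u$ is the last slot of $\Pi^-$ on its lane exactly when
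$$E_v(u):\quad \neg(v\prec u)\ \wedge\ (v\prec u^+)$$
holds, where the second condition is dropped if $u^+$ is not a slot. So the number of promising lanes in a bundle is the number of true terms among
$$E_v(u)\ \wedge\ E_v(u^*)\ \wedge\ \big(y(u)>y(u^*)\big),\qquad u\text{ in the bundle},\ u^*\in\Lambda^*.$$
If $\Lambda^*$ does not exist, use the terms $E_v(u)$ alone.

There are at most $g^3$ terms, each with at most five atoms. The resulting formula depends only on $v$, $\Lambda^*$ and the bundle. Hence we need
$$O\big(g^{1+\lambda}\cdot g^{1/2}\cdot g^{1/2+\lambda}\big)=O(g^{2+2\lambda})$$
formulas. Lemma 3 with $\kappa=1/4$ preprocesses them in $O(g^{2+2\lambda}N^2/g^{3\lambda})=O(m^2/g^\lambda)$ time.

For an incidence, querying every bundle costs $O(g^{3/4+\lambda})=O(g^{1-\lambda})$. In each bundle with a positive count, compute all slots $z(\Lambda)$ by binary search and make them candidates. The expected cost is $\tilde O(g^{1/2}g^{1/2-\lambda})=\tilde O(g^{1-\lambda})$. Since $\mu\le\lambda$, all costs are within the budget.

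**Correctness.** Every candidate lies in $\Pi$. Let $u$ be a frontier slot, on lane $\Lambda$. If $\Lambda$ is uncertain, Step 1 makes $u$ a candidate. Otherwise $\Lambda\cap\Pi=\Lambda\cap\Pi^-$, so $u=z(\Lambda)$. If $\Lambda$ is promising, Step 2 makes $u$ a candidate. If it is not, the candidate $z(\Lambda^*)$ has score at least $y(u)$. ∎

### 2.5. The final algorithm for the crossing problem

*Proof of Theorem 4.* Compute the bounds $U_i$, and run the procedures of Lemmas 3 and 4. Then evaluate the following cells:

1. all cells in the drawn columns, and all special cells;
2. all cells of exceptional tiles;
3. all cells of each tile in which Lemma 4 returned an improving cell.

For each $i$, output the least value of an evaluated cell in rows $i,\dots,m$, together with its column.

An evaluated cell $(i',j)$ with $i'\ge i$ satisfies $\mathrm{val}(i',j)\ge\mathrm{val}(i,j)\ge G_i$. So it suffices to show that one such cell has value at most $G_i$. Its column is then optimal for row $i$. This is clear if $G_i=\infty$. If $U_i\le G_i<\infty$, then $U_i<Z$, and a drawn column supplies the cell.

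Suppose $G_i<U_i$. Choose a column $j$ and an agent $a$ attaining $G_i$. Lemma 1 gives a cell $e'=(i',j')$ with $i'\ge i$, $x(e')\le C_a$ and
$$\mathrm{val}(e')\le f_{j'}+c_ah(e')\le G_i<U_i\le U_{i'}.$$
If $e'$ is special or its tile is exceptional, it is evaluated. Otherwise $e'$ is tight for $a$, so it lies on the frontier of an incidence handled by Lemma 4. By (2), $y(e')>c_a$. The cell $e''$ returned for this incidence has $x(e'')\le C_a$ and $y(e'')\ge y(e')>c_a$, so it is improving. Thus the whole tile, including $e'$, is evaluated. This argument holds for every outcome of the random choices.

Item 1 costs $\tilde O(m^{3/2})$, and item 2 costs $\tilde O(m^2/g)$. Each tile of item 3 contains an improving cell and is scanned once, so item 3 costs $\tilde O(m^{3/2}g^2)$ in expectation. With Lemma 4, the total is $\tilde O(m^2/g^\mu)$. We may take $\eta=\mu/20000$. ∎

## 3. Tree partition

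### 3.1. A proof of the lower bound

*Proof of Theorem 3.* Deciding whether $r$ reals $x_1,\dots,x_r$ are distinct requires $\Omega(r\log r)$ steps in an algebraic computation tree [15]. After a translation, which takes $O(r)$ steps, assume that all $x_i\ge1$.

Build a tree whose root has weight $w_0-2$ and parameter 0. The root has children $u_1,\dots,u_r$, where $u_i$ has parameter $2x_i$. Each $u_i$ has one child, a leaf with parameter $x_i-1$. All vertices except the root have weight 1. Put $\Sigma=2\sum_i x_i$.

If $u_i$ is outside the root's component, it is best to keep $u_i$ with its leaf, at cost $2x_i$. The root's component has at most two further vertices. The best cost in each case is as follows.

| Further vertices in the root's component | Best total cost |
|---|---|
| none, or some $u_i$ and its leaf | $\Sigma$ |
| $u_i$ alone | $\Sigma+x_i-1$ |
| $u_i$ and $u_j$, with $i\ne j$ | $\Sigma+\lvert x_i-x_j\rvert-2$ |

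So the optimum equals $\Sigma-2$ exactly when two of the $x_i$ coincide. The tree has $2r+1$ vertices, which proves the bound. ∎

### 3.2. A faster dynamic program for integer weights

Root the tree. Let $T_v$ be the subtree at $v$, and let $F[v]$ be its optimal cost.

We use vectors indexed by $0,\dots,w_0$, with entries in $[0,\infty]$, and the operations
$$(a\oplus b)[j]=\min(a[j],b[j]),\qquad (a\otimes b)[j]=\min_{0\le i\le j}\big(a[i]+b[j-i]\big).$$
These form a commutative semiring. Write $\boldsymbol\infty$ for the vector with only infinite entries. Write $\langle j,x\rangle$ for the vector with $x$ at index $j$ and $\infty$ elsewhere.

A *threshold* is one of the values $s_v$. Consider the feasible partitions of $T_v$ in which the component of $v$ has weight $j$ and has no parameter above the threshold $t$. Let $A_v(t)[j]$ be the least total cost of the other components in such a partition. This is the table of [1].

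Put $I_v(t)=\langle w_v,0\rangle$ if $t\ge s_v$, and $I_v(t)=\boldsymbol\infty$ otherwise. Each edge from $v$ to a child is either kept or cut, so
$$A_v(t)=I_v(t)\otimes\bigotimes_{u\text{ child of }v}\big(A_u(t)\oplus\langle0,F[u]\rangle\big),\qquad F[v]=\min_{t,j}\big(t+A_v(t)[j]\big).\tag{3}$$
The table holds up to $n^2$ vectors. We avoid writing most of them.

**Lemma 5.** *All values $F[v]$ can be computed with $O(n\log n)$ operations $\oplus$ and $\otimes$, plus $O(nw_0\log n)$ further time.*

*Proof.* Fix a balanced binary tree whose leaves are the sorted distinct thresholds. Let $R_z$ be the set of thresholds below a node $z$. We represent a function from thresholds to vectors by a copy of a top part of this tree, in which every node has zero or two children.

A node $z$ stores a *tag* $(a_z,b_z)$ and represents a function $B_z$ on $R_z$. At a leaf of the copy, $a_z=\boldsymbol\infty$ and $B_z(t)=b_z$. At an internal node,
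$$B_z(t)=(a_z\otimes B_{z'}(t))\oplus b_z,$$
where $z'$ is the child with $t\in R_{z'}$. The node also stores the *summary*
$$M_z=\bigoplus_{t\in R_z}\langle0,t\rangle\otimes B_z(t).$$
We need two procedures.

$\mathrm{Apply}(z,a,b)$ replaces $B_z$ by $(a\otimes B_z)\oplus b$. By distributivity, it suffices to set
$$a_z\leftarrow a\otimes a_z,\qquad b_z\leftarrow(a\otimes b_z)\oplus b,\qquad M_z\leftarrow(a\otimes M_z)\oplus\big(\langle0,\min R_z\rangle\otimes b\big).$$

$\mathrm{Multiply}(z,z')$ takes two nodes with $R_z=R_{z'}$ and returns a representation of $B_z\otimes B_{z'}$.

- If one node is a leaf, say $z'$, call $\mathrm{Apply}(z,b_{z'},\boldsymbol\infty)$. Discard $z'$ and return $z$.
- Otherwise, apply the tag of each node to its two children. Multiply the two left children recursively, and likewise the two right children. Attach the results to $z$, give $z$ the identity tag $(\langle0,0\rangle,\boldsymbol\infty)$, and let $M_z$ be the $\oplus$ of their summaries. Discard $z'$ and return $z$.

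Process the vertices from the bottom up. The function $I_v$ changes its value at most once, so we can build a representation of it with $O(\log n)$ nodes. For each child $u$, apply the tag $(\langle0,0\rangle,\langle0,F[u]\rangle)$ to the representation of $A_u$, and multiply the result in. By (3), we obtain a representation of $A_v$. The least entry of its root summary is $F[v]$.

Only $O(n\log n)$ nodes are ever created. Each call of Multiply, recursive or not, discards a node and itself performs $O(1)$ vector operations. The bound follows. ∎

**Lemma 6.** *All values $F[v]$ can be computed in $O(n^2w_0\log n)$ time.*

*Proof.* Fix a threshold $t$, and suppose that $F$ is known throughout $T_u$. For any vector $a$, we can compute
$$\mathrm{Add}(a,u)=a\otimes\big(A_u(t)\oplus\langle0,F[u]\rangle\big)$$
in $O(|T_u|w_0)$ time, in the manner of [12]. Set $b=a\otimes I_u(t)$. For each child $u'$ of $u$ in turn, replace $b$ by $\mathrm{Add}(b,u')$. Return $b\oplus(a\otimes\langle0,F[u]\rangle)$. This is correct by (3). Each explicit product has a factor with at most one finite entry, so it takes $O(w_0)$ time.

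Now process the vertices from the bottom up, storing $A_v(t)$ for every $t$. At a leaf, $A_v=I_v$. At any other vertex, let $u$ be a child with the largest subtree, and call the other children *light*. Start from $I_v(t)\otimes(A_u(t)\oplus\langle0,F[u]\rangle)$ and call Add for each light child.

A root-to-leaf path contains at most $\log_2n$ light children. So the subtrees of light children have total size $O(n\log n)$. Each of the at most $n$ thresholds therefore costs $O(nw_0\log n)$. ∎

*Proof of Theorem 2.* A product $\otimes$ takes $O(w_0^2)$ time directly. Use Lemma 5 if $w_0\le n$, and Lemma 6 otherwise. This gives the deterministic bound.

For the second bound, we compute each product $a\otimes b$ of Lemma 5 by Theorem 4. Choose $Z>0$ larger than twice every finite entry. Replace infinite entries by $Z$, and add $2jZ$ to the entry at each index $j$. This gives strictly increasing vectors $a'$ and $b'$. Take $m=w_0+1$, agents with capacity $r$ and rate $b'[r]$ for $0\le r\le w_0$, and
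$$p_i=i-1,\qquad q_j=j-m,\qquad f_j=a'[m-j],\qquad\sigma_i=\tau_j=1.$$
In each row, a cell with $x<0$ is strictly worse than the cell with $x=0$. Hence $G_i=(a'\otimes b')[i-1]$. If $G_i-2(i-1)Z$ is less than $Z$, it equals $(a\otimes b)[i-1]$. Otherwise that entry is infinite. So a product and its minimizers take $O(w_0^{2-\eta})$ expected time, and $\delta\le\eta$.

It remains to recover a partition. Let every finite entry carry a record of cut edges. The entries of $I_v(t)$, $\langle0,t\rangle$ and $\langle0,0\rangle$ carry the empty record. The entry of $\langle0,F[u]\rangle$ carries the edge above $u$ and the record of $F[u]$. A minimum keeps the record of a minimizer. A sum joins two records by a pair of pointers, or reuses one if the other is empty.

Both algorithms only regroup (3) by the semiring laws. The record at the root therefore belongs to a minimum term in the expansion of (3), that is, to an optimal partition. It lists each cut edge once and can be read in $O(n)$ time. ∎

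## 4. Summary

Partition and assign with real inputs and at most $n$ agent types can be solved exactly in truly subquadratic expected time. The main device is a pair of samples of lanes, which handles the weight condition and the cost condition with few enough thin matrix products. For trees with integer weights, treating all thresholds together reduces the dependence on $n$ from $n^2$ to $n\log n$. This is optimal among algebraic computation trees for every fixed capacity of at least 3.

Three questions remain open. Can $O(nk)$ be improved polynomially when $k$ grows but is much smaller than $L$? Can Theorem 1 be derandomized? Can tree partition be solved in $nw_0\,\mathrm{polylog}(nw_0)$ time?
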